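# Memory Versus Convergence Time in Joint Access Point Selection and Power Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the JASPA algorithm of Hong, Garcia and Barrera, each of $N$ cognitive users (CUs) selects an access point (AP) by sampling from its last $M$ best replies. The algorithm is known to converge with probability 1 when $M\ge N$. In this work we ask how long convergence takes, and whether another memory length would make it fast. We study the worst case over networks with two APs and arbitrary channel gains, with exact intermediate power equilibria and no connection cost.

For $M\ge N$, we show that the worst-case expected number of iterations is $\exp(\Theta(NM))$. A short memory is far worse. For $2\le M\le cN/\log N$, where $c>0$ is a constant, we construct a network in which, with high probability, no equilibrium is even visited in $\exp(2^{\Omega(N/M)})$ iterations. Consequently every memory length needs $\exp(\Omega(N^2/\log N))$ iterations in the worst case, while $M=N$ needs $\exp(\Theta(N^2))$. The choice $M=N$ is therefore optimal up to a logarithmic factor in the exponent.

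## I. Introduction

### A. Motivation and Related Work

Reference [1] considers an uplink network in which each CU chooses one AP and divides its power among the channels of that AP. A pure Nash equilibrium (NE) of this game is called a joint equilibrium profile (JEP). The Joint Access point Selection and Power Allocation (JASPA) algorithm lets all CUs revise their choices simultaneously, each by sampling from its last $M$ best replies. Theorem 2 of [1] states that it converges to a JEP almost surely if $M\ge N$.

One may hope to improve this theorem in two ways. The first is a useful bound on the convergence time. The proof relies on an event whose probability is only bounded below by $M^{-NM}$, yet the simulated variants of the algorithm settle quickly. The second is a shorter memory. The simulations use $M=10$, and the extended version [2] describes the memory requirement as technical. We show that in the worst case the estimate $M^{-NM}$ is close to the truth, and that a much shorter memory has a very large cost in time.

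Variants of the same sampling rule appear in [3] and [4]. We know of no published lower bound on the convergence time of any of these algorithms. References [5] and [6] determine how much recall uncoupled dynamics need in order to converge at all, which is a different question.

The closest lower bounds concern fictitious play in potential games. It can take exponential time [7], and Anagnostides, Panageas, Patris and Sandholm [8] recently showed that it can take time doubly exponential in the number of players. Their argument uses the unbounded memory of fictitious play, a designated starting point, and a payoff table built from an exponentially long path in the hypercube. Here the memory is finite, the start and the updates are random, and the payoffs are Shannon rates on $O(N^2)$ channels.

We borrow several ideas. Simulating logic by players of widely separated weights is standard in local search [9]. Herding caused by stale load information is studied in [10]. Section V follows the survival mechanism of the contact process [11]. The counting in Section VI adapts the pebbling arguments of Paul, Tarjan and Celoni [12] and of Lengauer and Tarjan [13].

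### B. Contributions and Organization of This Work

Let $T(N,M)$ be the worst-case expected convergence time of JASPA on two-AP networks, under the assumptions of Section II. We prove that there are absolute constants $c,C>0$ such that, for all large $N$,

$$
\log T(N,M)\ge c\big(NM+2^{cN/M}\big)\quad (M\ge2),
\qquad
\log T(N,M)\le CNM\quad (M\ge N).
$$

The main step is to make the memory of JASPA behave like a limited supply of pebbles. This uses a feature of the water-filling game: the arrival of one CU at an AP can *raise* the rate of a CU that is already there.

Section II gives the model and Section III the upper bounds. Section IV constructs networks with prescribed best replies. Sections V and VI prove the two lower bounds, Section VII combines them, and Section VIII concludes.

## II. Problem Statement and System Model

### A. Considered Network and Assumptions

We make the following assumptions.

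**A-1)** There are two APs, labeled 0 and 1, with disjoint finite sets of channels $\mathcal K_0,\mathcal K_1$. The gains $g_i(k)\ge0$, the noise powers $n(k)>0$ and the power budgets are arbitrary.

**A-2)** For each association $\mathbf a\in\{0,1\}^N$, the inner loop returns an exact NE power allocation $\mathbf p^*(\mathbf a)$, which depends only on $\mathbf a$.

**A-3)** There is no connection cost, and the initial association is uniformly random.

We say that a CU is *on* when it is at AP 1 and *off* when it is at AP 0. Logarithms are natural unless a base is shown. The rate of CU $i$ at AP $w$ is

$$
\sum_{k\in\mathcal K_w}\log\Big(1+\frac{g_i(k)p_i(k)}{n(k)+I_i(k)}\Big),
$$

where $I_i(k)$ is the power received from the other CUs. A CU maximizes this rate by filling the *floors* $(n(k)+I_i(k))/g_i(k)$ to a common water level.

The best reply $b_i(\mathbf a)$ is $1-a_i$ if CU $i$ can obtain a strictly larger rate at the other AP, with the other CUs' powers fixed at $\mathbf p^*(\mathbf a)$. In that case we call $i$ *unsatisfied*. Otherwise $b_i(\mathbf a)=a_i$. We call $\mathbf a$ a JEP when $\mathbf b(\mathbf a)=\mathbf a$.

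Define the potential $P(\mathbf p;\mathbf a)=\sum_k\log\big(n(k)+\sum_i g_i(k)p_i(k)\big)$, and let $\bar P(\mathbf a)$ be its maximum over feasible powers. We use two facts from [1].

**F-1)** For fixed $\mathbf a$, the NE power allocations are exactly the maximizers of $P(\cdot;\mathbf a)$ [1, Lemma 1].

**F-2)** Moving one unsatisfied CU to the other AP strictly increases $\bar P$ [1, proof of Theorem 1].

### B. The JASPA Algorithm and Its Convergence Time

At time $t\ge1$, the memory consists of the $M$ *slots*

$$
\mathbf b(\mathbf a^{t-1}),\ \dots,\ \mathbf b(\mathbf a^{t-M}),
$$

where $\mathbf a^s=\mathbf a^0$ for $s<0$. Each CU $i$ independently picks a uniformly random slot and takes the $i$th entry as $a_i^t$. This is the first-in-first-out rule described in [1]. (An index in the displayed update formula there is shifted by one, and we follow the description.) The memory of a CU is *mixed* if its $M$ entries include both 0 and 1.

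Let $\tau$ be the first time at which all slots hold the same JEP. It differs by at most $M$ from the time at which the association settles permanently at a JEP. We define $T(N,M)$ as the supremum of $\mathbb E\tau$ over all networks with $N$ CUs and all selections $\mathbf p^*$.

## III. Upper Bounds on the Convergence Time

**Theorem 1.** *For every $M\ge2$, we have $T(N,M)\le 1+(2^N+M)M^{N(2^N+M)}$. If also $M\ge N$, then*

$$T(N,M)\le 1+5Me^{20NM}.$$

*Proof.* Starting from any memory, consider the following run. At each step, the CUs sample an association that maximizes $\bar P$ among those that can be sampled. As soon as this association is a JEP, they repeat it $M-1$ more times, which fills the memory with it.

Suppose CU $i$ is unsatisfied at step $s$ of this run. By F-2 and maximality, its memory is not mixed at step $s$. Its memory is then mixed at steps $s+1,\dots,s+M-1$. Hence

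$$\text{each CU is unsatisfied at most once in any $M$ consecutive steps.}\tag{1}$$

Moreover, at step $s+1$ every CU $j$ holds both $a_j^s$ and $b_j(\mathbf a^s)$ in memory. By F-2, $\bar P$ strictly increases until a JEP is reached, which takes at most $2^N$ steps. Each step has probability at least $M^{-N}$. The run can be attempted again from any memory, so the first bound follows.

Now let $M\ge N$. We claim that a JEP is reached within $4N$ steps. If $M>N$, this follows from (1). Suppose that $M=N$ and that none of the steps $1,\dots,4N$ is a JEP. By (1), each CU $i$ is unsatisfied exactly once in every $N$ consecutive steps, say at $s,s+N,s+2N,s+3N$ with $1\le s\le N$.

At step $s+N$ the memory of $i$ is not mixed and contains $b_i(\mathbf a^s)=1-a_i^s$. So $i$ plays $1-a^s_i$ throughout $(s,s+N]$. Likewise it plays $a_i^s$ throughout $(s+N,s+2N]$, and $1-a_i^s$ throughout $(s+2N,s+3N]$. It follows that $\mathbf a^{N+1}=\mathbf a^{3N+1}$, contradicting the strict increase of $\bar P$.

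The run therefore fits into five periods of $M$ steps. When a CU plays a given AP for the $k$th time in a period, (1) shows that its memory holds at least $\max\{1,k-2\}\ge k/3$ copies of that AP. Thus $K$ such plays contribute a factor of at least

$$K!/(3M)^K\ge3^{-K}e^{-M}$$

to the probability of the run. Each CU contributes at least $3^{-M}e^{-2M}\ge e^{-4M}$ per period. The run has probability at least $e^{-20NM}$, and the second bound follows. ∎

## IV. Networks with Prescribed Best Replies

### A. Schemes and Their Realization

We first introduce a language for describing best replies.

**Definition 1.** A *scheme* on a finite set $V$ of CUs consists of the following.

1. Disjoint subsets called *crowds*, each of some odd size $2h+1\ge3$. The other CUs are *single*.
2. For each CU $i$, a set $E_i\subseteq V\setminus\{i\}$ of *evictors*. Members of a crowd have the same evictors.
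3. For each single CU $i$, a set $G_i$ of other single CUs, its *guards*. For a crowd member, $G_i=\emptyset$.
4. Integer *ranks* $r_i$ such that

$$
i\in E_j\ \text{ and }\ j\notin E_i\quad\Longrightarrow\quad r_i+\min_{l\in G_i\cup\{i\}}r_l>2r_j.\tag{2}
$$

A CU is *evicted* when at least one of its evictors is on. The scheme prescribes two rules.

**R-1)** A single CU replies 1 if and only if it is not evicted, and either it is already on or all its guards are on.

**R-2)** A crowd member replies 0 if and only if fewer than $\theta$ other members are off. Here $\theta=h+1$ if the crowd is evicted, and $\theta=h$ otherwise.

To realize these rules we need an estimate of water-filling rates. Define the *residual depth* of a channel as $x_k=[1-\text{floor}_k]^+$, and let $\phi(x)=-\log(1-x)-x$. On $[0,1/2]$ we have $x^2/2\le\phi(x)\le x^2$ and $\phi'(x)\ge x$.

**Lemma 1.** *Let a CU have budget $B$, and put $\Delta=B-\sum_kx_k$. If $|\Delta|\le\min\{1/2,\max_kx_k\}$, then its best rate $R$ satisfies*

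$$0\le B+\sum_k\phi(x_k)-R\le \Delta^2.$$

*Proof.* Power $p$ on channel $k$ yields rate at most $p+\phi(x_k)$, with equality at $p=x_k$. This gives the first inequality. For the second, allocate $x_k$ to each channel and add $\Delta$ on the deepest one. The rate changes by $\log(1+\Delta)\ge\Delta-\Delta^2$. ∎

**Proposition 1.** *Every scheme is realized by a network with $O(|V|^2)$ channels, whose CUs are $V$ and one additional "helper" for each $i$ with $G_i\neq\emptyset$. More precisely, for every selection $\mathbf p^*$:*

1. *helpers and evicted single CUs always reply 0, and R-2 always holds;*
2. *R-1 holds whenever all helpers are off.*

*In particular, both rules hold at all times $t\ge1$.*

*Proof.* Let $\varepsilon>0$ be sufficiently small. Implied constants may depend on $|V|$ but not on $\varepsilon$. Define

$$
\lambda_i=\varepsilon^{7(1+\max_lr_l-r_i)},\qquad \underline\lambda_i=\min_{l\in G_i\cup\{i\}}\lambda_l,
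$$

$$
\sigma_i=\varepsilon\lambda_i,\qquad \delta_i=\varepsilon^2\underline\lambda_i,\qquad \eta_i=\varepsilon^4\lambda_i\underline\lambda_i .
$$

Condition (2) gives

$$
i\in E_j\ \text{ and }\ j\notin E_i\quad\Longrightarrow\quad(\lambda_j/\varepsilon)^2\le\varepsilon\eta_i.\tag{3}
$$

*Step 1: the network.* All noise powers are 1. A CU has *depth* $y$ on a channel if its gain there is $1/(1-y)$. Gains not listed are zero. AP 0 has the following channels:

- one channel for each crowd, on which every member has gain 1 and budget 1;
- a private channel of depth $1/2$ for each single CU and each helper;
- for each $j\in G_i$, a channel with *owner* $j$ at depth $\delta_i/\varepsilon$ and *guest* $i$ at depth $\delta_i$;
- for each $i$ with a helper, a *shared* channel on which both have depth $2\sigma_i$.

AP 1 has the following channels:

- a private channel of depth $y_i$ for each $i\in V$, and one of depth $\varepsilon$ for each helper;
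- for each $i\in E_j$, a channel with owner $i$ at depth $\lambda_j/\varepsilon$ and guest $j$ at depth $\lambda_j$.

Except for crowd members at AP 0, the budget of a CU at an AP is the sum of its depths there, with a shared channel counted as $\sigma_i$. We may specify different budgets at the two APs, because scaling a CU's gains at one AP is equivalent to scaling its budget there.

For a crowd member, let $Q_i=\log(1+1/(h+1))$. For a single CU, let $Q_i$ be its equilibrium rate at AP 0 when only it and its helper, if any, are present. Choose $y_i$ so that the rate of $i$ when alone at AP 1 is $Q_i+\eta_i$. This rate is the sum of $-\log(1-y)$ over its depths there. So $y_i$ exists, and as $\varepsilon\to0$ it tends to $1/(h+2)$ for a crowd member and to $1/2$ for a single CU.

A helper can earn at least $\log2$ at AP 0 and only $O(\varepsilon)$ at AP 1. It therefore always replies 0.

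*Step 2: the power equilibrium.* We describe it at AP 1 for every association, and at AP 0 when all helpers are off. Crowd members at AP 0 use full power on their only channel.

For any other $i\in V$, say that $i$ is *displaced* from a guest channel when its owner is present. Let $f$ be the total depth of the channels from which $i$ is displaced. Let $D\ge1$ count its remaining channels at this AP, excluding the shared one.

- If $i$ has no shared channel at this AP, set $\nu=f/D$. It puts power $y+\nu$ on each of the $D$ channels, where $y$ is the depth.
- Otherwise set $\nu=f/(D+2)$. It again puts $y+\nu$ on each of the $D$ channels, and $\sigma_i+2\nu$ on the shared channel. Its helper puts $\sigma_i-\nu$ on the shared channel and $1/2+\nu$ on its private channel. These powers are positive, since $\nu=O(\delta_i)=O(\varepsilon\sigma_i)$.

A helper whose CU is on puts $3\sigma_i/2$ on the shared channel and the rest of its budget on its private channel.

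All budgets are met, and each CU fills the channels it uses to a common level, which is $1+\nu$ in the two cases above. A displaced guest of depth $y$ sees a floor of at least

$$(1-y)/(1-y/\varepsilon)\ge1+y/\varepsilon-y.$$

All its guest channels at this AP have depth $y$, so $\nu=O(y)$ and this floor is strictly above its water level. The allocation is thus an NE.

It is the only one. By F-1 and strict concavity of the logarithm, the total received power on each channel is the same at every NE. The private channels then determine the water levels, the strict inequality above excludes the displaced guests, and the channel totals and budgets determine the remaining powers.

*Step 3: the best replies.* At AP 1, the best rate of any $i\in V$ lies between $Q_i-o(1)$ and $Q_i+\eta_i$. If $Y$ other members of its crowd are off, a crowd member obtains $\log(1+1/(Y+1))$ at AP 0. So R-2 holds when $Y\ne h$. When $Y=h$, its rate at AP 0 is exactly $Q_i$, and cases (i)–(iii) below apply to it wherever the helpers are. For single CUs, cases (ii)–(iv) assume that all helpers are off.

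We use Lemma 1 throughout. Note that $\Delta=0$ when $i$ is alone at AP 1, and also in the situation defining $Q_i$ for a single CU.

(i) *CU $i$ is evicted.* One of its residual depths at AP 1 falls from $\lambda_i$ to 0, so its rate there is at most $Q_i+\eta_i-\lambda_i^2/2$. At AP 0, every non-private depth of a single CU $i$ is $O(\varepsilon\lambda_i)$. This includes the channels it owns, since $i\in G_j$ implies $\delta_j/\varepsilon\le\varepsilon\lambda_i$. Its best rate at AP 0 is therefore $Q_i+O(\varepsilon^2\lambda_i^2)$, whatever the interference. It replies 0.

(ii) *CU $i$ is on and not evicted.* It earns $Q_i+\eta_i$. At AP 0 it would earn at most $Q_i$, since its helper, if any, puts more than $\sigma_i$ on the shared channel. It replies 1.

(iii) *CU $i$ is off and not evicted, and all its guards are on.* It earns $Q_i$. At AP 1 it would meet interference only on channels that it owns and whose guests are on. These guests are not in $E_i$. By (3), it would earn $Q_i+\eta_i-O(\varepsilon\eta_i)$. It replies 1.

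(iv) *CU $i$ is off and not evicted, and some guard is off.* Now $f=\Theta(\delta_i)$ and $\nu=\Theta(\delta_i)$. The residual depths of the displaced channels fall from $\delta_i$ to 0. The helper withdraws power $\nu$ from the shared channel, whose residual depth rises from $\sigma_i$ to $\sigma_i+\nu$. The other residual depths are unchanged. Thus $i$ earns at least

$$Q_i+\sigma_i\nu-O(\delta_i^2).$$

Since $\sigma_i\delta_i=\eta_i/\varepsilon$ and $\delta_i^2\le\eta_i$, this exceeds $Q_i+\eta_i$. It replies 0. ∎

### B. Properties of a Crowd

Let $X$ be the number of members of a crowd that are off. By R-2, all members reply 0 if $X<\theta$, and all reply 1 if $X>\theta$. We call either case a *herd step*. If $X=\theta$, each member replies with its current AP, and the step is *quiet*.

A crowd is quiet at every JEP. If all its members are at the same AP, they all reply with the other AP. A slot created by a herd step is a *herd slot* of that crowd, and such a slot is never a JEP. Let $\rho$ denote the fraction of herd slots in the memory.

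**Lemma 2.** *Let $h\ge32$. Condition on the past and on the current choices of all CUs outside the crowd. The probability of a quiet step is at most $1-\rho/2$. If $\rho\ge1/2$, it is also at most $4/\sqrt h$.*

*Proof.* The conditioning fixes $\theta\in\{h,h+1\}$, and $X$ is a sum of independent Bernoulli variables. Let $v$ be its variance. Its characteristic function has modulus at most $e^{-v(1-\cos\omega)}$, so

$$
\Pr(X=\theta)\le F(v):=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos\omega)}\,d\omega\le v^{-1/2}.\tag{4}
$$

The last step uses $1-\cos\omega\ge2\omega^2/\pi^2$. The function $F$ is decreasing and convex, with $F(0)=1$.

Let $\beta$ be the fraction of slots in which all members have entry 1. By the symmetry between 0 and 1, we may assume $\beta\ge\rho/2$. Every other slot has at least $h$ zeros, so $\mathbb EX\ge h(1-\beta)$. Every member is on with probability at least $\beta$, so $v\ge\beta\,\mathbb EX$.

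If $\beta\le3/4$, then $v\ge h\rho/8$. Convexity gives $F(v)\le1-\rho+\rho F(h/8)\le1-\rho/2$. When $\rho\ge1/2$, (4) gives $F(v)\le4/\sqrt h$.

If $\beta>3/4$, then $v\le\mathbb EX\le(2h+1)/4\le3h/4$. Chebyshev's inequality gives $\Pr(X\ge h)\le12/h$, which implies both bounds. ∎

## V. A Lower Bound for Long Memory

We arrange crowds in a ring so that a herding crowd can disturb its neighbor. The algorithm can then stop only if many crowds become quiet at about the same time.

**Theorem 2.** *There are constants $c,C>0$ with the following property. For $N\ge C$ and $M\ge C\log N$, there is a two-AP network with $N$ CUs in which*

$$\Pr\big(\tau\le e^{cNM}\big)\le e^{-cN}.$$

*Proof.* Fix $h$ with $4/\sqrt h\le e^{-12}$. Let $m=2h+1$ and $n=\lfloor N/(m+1)\rfloor$. For $j\in\mathbb Z_n$, take a crowd $\mathcal C_j$ of size $m$ and a single CU $z_j$. The evictors of $z_j$ are the members of $\mathcal C_j$. The evictors of $\mathcal C_j$ are $z_j$ and $z_{j-1}$. There are no guards, and the leftover CUs interact with no one. Rank 1 for the $z_j$ and rank 0 for the others satisfy (2), so Proposition 1 applies. Note that $z_j$ replies 1 exactly when all of $\mathcal C_j$ is off.

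A crowd becomes *hot* when its $\rho$ equals 1, and stays hot until $\rho$ falls below $1/2$. We call these transitions *heating* and *cooling*. Let $H_t$ be the number of hot crowds at time $t$. If $H_t>0$, the memory contains a herd slot, so $\tau>t$.

*Step 1: many coolings are unlikely.* A cooling requires more than $M/2$ quiet steps among the preceding $M$, all taken while the crowd is hot. Different coolings of one crowd use different steps.

Given the past and the current choices of the $z_j$, the crowds act independently. By Lemma 2, any fixed set $A$ of (crowd, time) pairs consists entirely of hot quiet steps with probability at most $e^{-12|A|}$. A union bound now shows that a fixed interval of length $L$ contains at least $d$ coolings with probability at most

$$\big(nL\,2^Me^{-6M}\big)^d.\tag{5}$$

*Step 2: a heating is much more likely.* Suppose $0<H_t<n$. We claim that some crowd heats during $(t,t+M+2]$ with conditional probability at least $e^{-2M}$.

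Choose $j$ such that $\mathcal C_j$ is hot and $\mathcal C_{j+1}$ is not. With probability at least $M^{-2m}$, all members of $\mathcal C_j$ sample a given herd slot at time $t$ and the newest slot at time $t+1$. They are then all off at one of these times and all on at the other. Hence the memory of $z_j$ is mixed at time $t+2$.

At that time, $\mathcal C_{j+1}$ takes a herd step with probability at least $1/(2M)$. If it has a herd slot, this follows from Lemma 2. If it has none, the memory of $z_{j+1}$ is all zero. Its threshold is then $h+a_{z_j}$, which is independent of its count $X$ and takes each of its two values with probability at least $1/M$.

By Lemma 2, the next $M-1$ steps are also herd steps with probability at least $\prod_{s=1}^{M-1}s/(2M)$. In that case $\mathcal C_{j+1}$ is hot at time $t+M+2$. The total probability is at least $M^{-2m-1}(2e)^{-M}$, which exceeds $e^{-2M}$ for large $M$.

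*Step 3: survival.* Divide time into *epochs*. Each epoch has $n$ parts, and each part has $J=\lceil nMe^{2M}\rceil$ stretches of length $M+2$. For $C$ large, the epoch length $L$ satisfies $nL\le e^{4M}$. Call an epoch *bad* if either of the following holds:

- it contains at least $n/4$ coolings;
- some part contains no heating, although $0<H_t<n$ at the start of each of its stretches.

By (5) and Step 2, an epoch is bad with probability at most $e^{-nM/4}+ne^{-nM}$.

Consider an epoch that is not bad and starts with $H_t\ge n/2$. Then $H_t>n/4$ throughout it. Also $H_t=n$ at some time in it, for otherwise there would be at least $n$ heatings and $H_t$ would exceed $n$. The epoch therefore ends with $H_t\ge3n/4$.

At time 0, given the $z_j$, the crowds are quiet independently, each with probability at most $2/\sqrt m\le e^{-12}$ by (4). A crowd that herds at time 0 is hot at time 1. Hence $\Pr(H_1<n/2)\le2^ne^{-6n}$. A union bound over the first $\lceil e^{nM/8}\rceil$ epochs completes the proof. ∎

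## VI. A Lower Bound for Short Memory

We now construct a network in which reaching a JEP requires an exponentially long computation. The computation repeatedly disturbs a small crowd, and each disturbance may erase all progress.

### A. The Network

Let $q=40000M$. We need lists $\pi(j,1),\dots,\pi(j,7)\in\{1,\dots,q\}$, one for each $j\le q$, such that

$$\text{any $d\le M$ of the lists together contain at least $5d$ distinct values.}\tag{6}$$

They exist by the usual probabilistic argument for expanders. Independent uniform entries violate (6) with probability at most

$$
\sum_{d=1}^M\binom qd\binom q{5d}\Big(\frac{5d}q\Big)^{7d}\le\sum_{d=1}^M\Big(\frac{25e^6d}{q}\Big)^d<1.
$$

Let $n=\lfloor N/(30q)\rfloor$. Throughout this section, $2\le M\le N/(C\log N)$ for a sufficiently large constant $C$.

The scheme has *levels* $0,\dots,n$, each divided into *tasks*. Level 0 has two tasks, consisting of one CU each, $u$ and $v$. Each of these CUs is the *output* of its task. Level $k\ge1$ has $q$ tasks. Task $(k,j)$ consists of the CUs $(k,j,\ell)$ for $0\le\ell\le7$, and its output is $(k,j,7)$.

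Each task at level $k\ge1$ has seven *inputs*, which are tasks at level $k-1$. For $k\ge2$, the $\ell$th input of $(k,j)$ is $(k-1,\pi(j,\ell))$. For $k=1$, the first input is $u$ and the others are $v$.

There is also one crowd $\mathcal C$ of size 3, and a set $Z$ of single CUs. The guards and evictors are as follows.

1. For $\ell\ge1$, the guards of $(k,j,\ell)$ are $(k,j,\ell-1)$ and the output of the $\ell$th input of $(k,j)$.
2. CUs in different tasks of the same level are evictors of each other.
3. The CU $(k,j,\ell)$ is an evictor of $(k,j,\ell')$ for all $\ell'<\ell$.
4. For $\ell<7$, the CU $(k,j,\ell)$ is an evictor of every CU at level $k-1$ outside the $(\ell+1)$st input of $(k,j)$.
5. Every CU in $Z$ is an evictor of every CU in every level.
6. The evictors of each CU in $Z$ are the members of $\mathcal C$. The evictors of $\mathcal C$ are $Z\cup\{u\}$.

Give rank $-1$ to $\mathcal C$, rank 0 to $u$ and $v$, rank $255(k-1)+2^{\ell+1}-1$ to $(k,j,\ell)$, and rank $255n+1$ to $Z$.

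The guards of $(k,j,\ell)$ have rank at least $255(k-1)$. The CUs that it evicts and that do not evict it have rank at most $255(k-1)+2^\ell-1$. So (2) holds for this CU. It also holds for $u$ and for $Z$, and all other evictions are mutual.

Proposition 1 adds $7qn$ helpers. We take $|Z|=N-15qn-5\ge N/3$, so that the network has exactly $N$ CUs.

### B. Properties of the JEP and of the Memory

We say that a task *fires* when its output is on.

**Lemma 3.** *At every JEP, some task at level $n$ fires.*

*Proof.* At a JEP the helpers are off, so R-1 holds. The crowd is quiet, so one of its members is on and all of $Z$ is off. By items 2 and 3, at most one CU in each level is on.

Call a task *clear* if all evictors of its CUs that lie outside the task are off. Some task at level $n$ is clear. It suffices to show, by induction on the level, that every clear task fires. At level 0 this follows from R-1.

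Let $(k,j)$ be clear, with $k\ge1$. One of its CUs is on, since otherwise $(k,j,0)$ would be unsatisfied. Suppose this CU is $(k,j,\ell)$ with $\ell<7$. It is the only CU on at level $k$, and by item 4 all CUs at level $k-1$ outside its $(\ell+1)$st input are off. That input is therefore clear, and it fires. Then $(k,j,\ell+1)$ is off, is not evicted, and has both guards on. It is unsatisfied, a contradiction. ∎

A task $(k,j)$ with $k\ge1$ is *stored* at time $t$ if the memory of some $(k,j,\ell)$ with $\ell\ge1$ contains a 1. A time $t\ge1$ is *blank* if no task is stored, and *active* if the memory of $u$ is mixed.

From now on we assume that some CU in $Z$ is on at time 0. This fails with probability at most $2^{-N/3}$. All CUs in the levels then reply 0 at time 0, so time 1 is blank.

**Lemma 4.** *At each level $k\ge1$, the following hold.*

1. *At most $M$ tasks are stored at any time $t\ge1$. In particular, at most $M$ fire at once.*
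2. *If a task is not stored at time $t_0\ge1$ and fires during $[t_0,t_1]$, then each of its inputs fires during $[t_0,t_1-1]$.*

*Proof.* Suppose $(k,j,\ell)$ replies 1, with $\ell\ge1$. By R-1, either it or $(k,j,\ell-1)$ is on, and no CU in another task of level $k$ is on. Each slot thus stores at most one task per level. This proves the first statement.

For the second, suppose $(k,j,\ell)$, with $\ell\ge1$, is on at some time in $[t_0,t_1]$, and take the first such time. Its memory was all zero at $t_0$. So it replied 1 at an earlier time in the interval, while it was off. Both its guards were on at that time. Apply this observation for $\ell=7,6,\dots,1$. ∎

**Proposition 2.** *If $t_0$ is blank and $\mathbf a^{t_1}$ is a JEP with $t_1\ge t_0$, then $[t_0,t_1]$ contains at least $2^n/(4M)$ active times.*

*Proof.* Call a time interval a *$k$-batch* if at least $2M$ distinct tasks of level $k$ fire in it.

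First, every $k$-batch with $k\ge2$ contains two disjoint $(k-1)$-batches. By Lemma 4, at least $M$ of its firing tasks are not stored at its start. By Lemma 4 and (6), at least $5M$ distinct tasks of level $k-1$ fire in it. Take the shortest initial segment in which $2M$ of these fire. Fewer than $3M$ fire in that segment, because at most $M$ fire at once. The remainder is therefore also a $(k-1)$-batch.

Second, every 1-batch contains an active time. One of its firing tasks is not stored at its start, so both $u$ and $v$ are on at some times before its end. When $u$ is on, its memory contains a 1. One step after $v$ is on, the memory of $u$ contains a 0. Since $M\ge2$, this memory cannot pass between all zeros and all ones without being mixed.

Finally, a task of level $n$ fires at $t_1$ by Lemma 3, and no task is stored at $t_0$. By Lemma 4, (6) and induction on $d<n$, at least $\min\{5^d,5M\}$ tasks of level $n-d$ fire in $[t_0,t_1]$. For $d=\lceil\log_2M\rceil$, this interval is an $(n-d)$-batch. It thus contains $2^{n-d-1}\ge2^n/(4M)$ disjoint 1-batches. ∎

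Proposition 2 holds for every outcome of the sampling. The next lemma shows that each active time puts all progress at risk.

**Lemma 5.** *If $t$ is active then, conditionally on the past, some time in $(t,t+M+3]$ is blank with probability at least $1/(2M^7)$.*

*Proof.* We first show that, with probability at least $M^{-7}$, the whole crowd is off at some time $t'\in\{t,t+1,t+2\}$.

Suppose the crowd has a herd slot. All three members sample it with probability $M^{-3}$. If this puts them all on, they all reply 0, and they all sample that reply at the next step with probability at least $M^{-3}$.

Suppose instead that it has no herd slot. A CU in $Z$ replies 1 only at a herd step, so all of $Z$ is off at time $t$. The threshold is $1+a_u^t$, which is independent of $X$ and takes each of its values with probability at least $1/M$. So a herd step occurs with probability at least $1/M$, and the previous case applies at time $t+1$.

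Take the first such $t'$. Every CU in $Z$ replies 1 at that time, and this reply stays in memory at times $t'+1,\dots,t'+M$. At each of these times, the conditional probability that all of $Z$ is off is at most

$$(1-1/M)^{|Z|}\le e^{-N/(3M)}\le 1/(2M).$$

Hence, with probability at least $1/2$, every CU in the levels is evicted at all $M$ of these times. Then time $t'+M+1$ is blank. ∎

### C. The Time to Reach a JEP

**Theorem 3.** *There are constants $c,C>0$ with the following property. For $N\ge C$ and $2\le M\le N/(C\log N)$, there is a two-AP network with $N$ CUs and $O(N^2)$ channels in which, with probability at least $1-e^{-cN}$, no association $\mathbf a^t$ with $t\le\exp(2^{cN/M})$ is a JEP.*

*Proof.* Use the network above. For fixed $t_0\ge1$, let $\mathcal B(t_0)$ be the event that $t_0$ is blank and that a JEP occurs at some $t_1\ge t_0$ with no blank time in $(t_0,t_1]$.

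Let $S_1$ be the first active time at or after $t_0$. Let $S_{l+1}$ be the first active time at or after $S_l+M+3$. These are stopping times. On $\mathcal B(t_0)$, Proposition 2 shows that at least $2^n/(4M(M+3))$ of them are at most $t_1$. For each of these except possibly the last, $(S_l,S_l+M+3]$ contains no blank time. Applying Lemma 5 successively gives

$$
\Pr(\mathcal B(t_0))\le\Big(1-\frac1{2M^7}\Big)^{\frac{2^n}{4M(M+3)}-1}\le2\exp\Big(-\frac{2^n}{20M^9}\Big).
$$

Under our assumption on time 0, the association $\mathbf a^0$ is not a JEP and time 1 is blank. If a JEP occurs by time $t$, then $\mathcal B(t_0)$ holds for the last blank time $t_0\le t$ preceding it.

For $C$ large we have $2^n/(20M^9)\ge2^{n/2}+N$. The probability that a JEP occurs by time $\exp(2^{n/2})$ is therefore at most $2^{-N/3}+2e^{-N}$. Since $n=\Theta(N/M)$, the theorem follows. ∎

## VII. The Choice of the Memory Length

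We can now state the full tradeoff.

**Theorem 4.** *Under A-1)–A-3), there is a constant $c>0$ such that, for all sufficiently large $N$ and every $M\ge2$,*

$$\log T(N,M)\ge c\big(NM+2^{cN/M}\big).\tag{7}$$

*Consequently:*

1. *$T(N,M)=\exp(\Theta(NM))$, uniformly over $M\ge N$;*
2. *$T(N,M)=\exp(2^{\Theta(N)})$ for each fixed $M\ge2$;*
3. *$\min_{M\ge2}\log T(N,M)$ is $\Omega(N^2/\log N)$ and $O(N^2)$, and every minimizing $M$ is $\Omega(N/\log N)$ and $O(N)$.*

*Proof.* Take a constant $C$ that is valid for Theorems 2 and 3. If $C\log N\le M\le N/(C\log N)$, both theorems apply and give (7). For smaller $M$, Theorem 3 applies and its bound on $\log T$ exceeds $NM$. For larger $M$, Theorem 2 applies, and $2^{cN/M}\le N$ once $c$ is small enough.

Statements 1 and 2 follow from (7) and Theorem 1. For statement 3, taking $M=N$ gives $\log T=O(N^2)$. By (7), any $M$ that does at least as well satisfies $NM=O(N^2)$ and $2^{cN/M}=O(N^2)$. This gives the stated range of $M$, and the first term of (7) then gives the lower bound. ∎

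*Remark 1.* The case $M=1$ offers no escape. A crowd that herds once then alternates between the two APs forever.

*Remark 2.* By F-2, CUs that switch one at a time reach a JEP in fewer than $2^N$ handoffs. The much larger times above are thus caused by simultaneous sampling from stored replies.

*Remark 3.* These are asymptotic worst-case results. The gains are specially chosen and the constants are large, so the results do not conflict with the simulations in [1]. Theorem 3 uses very small rate differences, and we make no claim about JASPA with a positive connection cost. Nor do we treat Se-JASPA, Si-JASPA, or the modified selection rule of [3].

## VIII. Conclusion

We studied how the worst-case convergence time of JASPA on two-AP networks depends on its memory. For $M\ge N$ the time is $\exp(\Theta(NM))$. Well below $N/\log N$, it is at least doubly exponential in $N/M$. No memory length improves on $M=N$ by more than a logarithmic factor in the exponent.

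Two questions remain. The first is whether this logarithmic factor can be removed. The second is whether the lower bound $\exp(2^{\Omega(N/M)})$, whose form we showed to be tight for fixed $M$, is also tight when $M$ grows with $N$.
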